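# How Many Agents Does Distributed Information Need? Linear Bounds for Group Compactness in Finite Constraint Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a spatial constraint system, the distributed information of a group is the meet of its members' space functions in the lattice of join-preserving maps. Guzmán, Knight, Quintero, Ramírez, Rueda and Valencia gave a condition under which information derived by an infinite group is derived by a finite subgroup, and left the size of that subgroup open. For constraint systems with $n$ elements we determine the worst-case size up to a constant factor, with no condition on the lattice or the agents. Every group has a subgroup of at most $10(n-1)$ agents with the same distributed information, and a single derivation can require $\lfloor (n-1)/2\rfloor$ agents. For epistemic agents the latter value is exact. Over distributive lattices, the exact worst cases are $\lfloor\log_2 n\rfloor^2$ agents for one derivation and $\lfloor 4(n-1)/3\rfloor$ for all derivations at once. As an application, we show that for homogeneous linear equations in $k$ variables over $\mathbb F_2$ the worst case is $\Theta(2^k)$.

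## 1. Introduction

A large group may hold, collectively, information that none of its members holds. If that information is sensitive, we would like to name a few members who are enough to obtain it. A bound on their number also tells us which groups to inspect: if no group up to that size derives the information, then no group does.

*Context.* A constraint system (cs) is a complete lattice $(\mathbf C,\sqsubseteq)$ of pieces of partial information. In a spatial constraint system (scs) [2], each agent $i$ has a join-preserving map $\mathfrak s_i$ on $\mathbf C$. Guzmán et al. [1] define the *distributed space* $\mathbb D_I$ of a group $I$ as the greatest join-preserving map below every $\mathfrak s_i$ with $i\in I$. The group derives $e$ from $c$ when $c\sqsupseteq\mathbb D_I(e)$.

Their group compactness theorem [1, Th. 2] gives a finite $J\subseteq I$ with $c\sqsupseteq \mathbb D_J(e)$, provided that $e$ is compact and *join derivable*. The latter means that $e$ follows from what the agents extract from $c$ individually. They show that this hypothesis cannot be dropped in general [1, Th. 3]. In discussing future work, they observe that the theorem does not bound $|J|$.

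*This work.* We study $|J|$ without assuming join derivability. Suppose that $\mathbf C$ has $n$ elements. Join derivable information never needs more than $\log_2 n$ agents. Other information can need about $n/2$, even in a lattice of height three. In the opposite direction, counting space functions gives an upper bound of $n\log_2 n$. Counting cannot give a better order, since there may be $(n-2)!$ space functions. Our main theorem removes the logarithm, so the true order is $n$.

### Contributions and Organization

Section 2 fixes notation. The results below appear in Sections 3 and 4, and the longer proofs are in Section 5.

1. We construct an epistemic scs with $n$ constraints in which one derivation needs $\lfloor (n-1)/2\rfloor$ agents, and prove that no epistemic scs of that size needs more (Section 3.2).
2. We prove that in any scs with $n$ constraints, every group has the same distributed space as a subgroup of at most $10(n-1)$ agents (Section 3.3).
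3. For a finite cs of breadth $b$ that embeds in a product of lattices of size at most $s$, we show that one derivation needs $O(sb^2)$ agents, and that this order is optimal (Section 3.4).
4. We find the exact worst cases for finite distributive cs (Section 3.4).
5. We show that the worst case for homogeneous linear equations in $k$ variables over $\mathbb F_2$ is $\Theta(2^k)$ (Section 4).

## 2. Background

We use the notation of [1]. Join, meet, bottom and top are written $\sqcup$, $\sqcap$, $\mathit{true}$ and $\mathit{false}$. The elements other than $\mathit{true}$ and $\mathit{false}$ are called *inner*. An element is *compact* if, whenever it is below a join, it is below a finite subjoin. A cs is *algebraic* if each element is a join of compact elements.

**Definition 1 (Spaces [1, 2]).** For complete lattices $A,B$, let $\mathcal S(A,B)$ be the complete lattice of maps $A\to B$ that preserve all joins, ordered pointwise. Its top element is $\lambda_\top$. For a family $(\mathfrak s_i)_{i\in I}$ in $\mathcal S(A,B)$ and $J\subseteq I$, let $\mathbb D_J$ be the meet of $\{\mathfrak s_i: i\in J\}$ in this lattice. The members of $\mathcal S(\mathbf C,\mathbf C)$ are the *space functions* on $\mathbf C$. An scs is *epistemic* if its space functions are closure operators.

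Meets in $\mathcal S(A,B)$ need not be pointwise. A constraint $e$ is *$I$-join derivable* from $c$ if $e\sqsubseteq\bigsqcup_{i\in I}\pi_i(c)$, where $\pi_i(c)=\bigsqcup\{x:\mathfrak s_i(x)\sqsubseteq c\}$. This implies $c\sqsupseteq\mathbb D_I(e)$ [1].

**Definition 2 (Breadth).** A family of constraints is *independent* if no member is below the join of the others. The *breadth* of a finite cs is the largest size $b$ of an independent family.

Every join is thus the join of at most $b$ of its terms. Also, $b$ is at most the height of $\mathbf C$, and $2^b\le|\mathbf C|$. The family $p_1,\dots,p_b$ is independent exactly when there are $q_1,\dots,q_b$ with

$$p_i\sqsubseteq q_j\iff i\ne j. \tag{1}$$

Indeed, one can take $q_j=\bigsqcup_{i\neq j}p_i$. Since (1) is self-dual, every meet is also the meet of at most $b$ of its terms.

Our examples use agents of the following kind.

**Definition 3 (Step functions).** For $p,q\in\mathbf C$, the space function $[p\mapsto q]$ sends $\mathit{true}$ to $\mathit{true}$, every other $x\sqsubseteq p$ to $q$, and all remaining elements to $\mathit{false}$.

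A space function $f$ is below $[p\mapsto q]$ if and only if $f(p)\sqsubseteq q$. Hence, if $\mathfrak s_i=[p_i\mapsto q_i]$, then $\mathbb D_J$ is the greatest space function satisfying $f(p_i)\sqsubseteq q_i$ for all $i\in J$.

A lattice is *semidistributive* if $x\sqcup y=x\sqcup z$ implies $x\sqcup y=x\sqcup(y\sqcap z)$, and the dual law also holds. Every distributive lattice is semidistributive.

**Proposition 1 (Jónsson and Kiefer [6]).** If nonempty finite subsets $R,R'$ of a semidistributive lattice have the same join $w$, then $w=\bigsqcup\{x\sqcap x':x\in R,\ x'\in R'\}$. The dual statement holds for meets.

## 3. Group Compactness with Bounds

### 3.1 Compactness Numbers

Call a cs *group compact* if, for every family of space functions on it and every compact $e$, the relation $c\sqsupseteq\mathbb D_I(e)$ implies $c\sqsupseteq\mathbb D_J(e)$ for some finite $J\subseteq I$. The counter-example in [1, Th. 3] uses an infinite descending chain. For algebraic cs, this is the only obstacle.

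**Proposition 2.** An algebraic cs is group compact if and only if it has no infinite strictly descending chain.

The proof is in Section 5.1. We now measure the subgroup in two ways, according to whether it may depend on $c$ and $e$.

**Definition 4 (Compactness numbers).** Let $\mathbf C$ be a finite cs.

- $\gamma(\mathbf C)$ is the least $N$ such that, for every family of space functions and all $c,e$, the relation $c\sqsupseteq\mathbb D_I(e)$ implies $c\sqsupseteq\mathbb D_J(e)$ for some $J\subseteq I$ with $|J|\le N$.
- $\Gamma(\mathbf C)$ is the least $N$ such that, for every family of space functions, $\mathbb D_I=\mathbb D_J$ for some $J\subseteq I$ with $|J|\le N$.

Clearly $\gamma(\mathbf C)\le\Gamma(\mathbf C)$. Call a finite group $J$ *irredundant* if $\mathbb D_{J\setminus\{i\}}\neq\mathbb D_J$ for every $i\in J$. Between finite lattices there are only finitely many maps, so every group has an irredundant subgroup with the same distributed space.

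**Remark 1.** Let $\mathbf C$ have $n$ elements and breadth $b$. If $e$ is $I$-join derivable from $c$, then $b$ of the projections $\pi_i(c)$ suffice, and so $b\le\log_2n$ agents derive $e$. In general, different subgroups of an irredundant group have different distributed spaces. Therefore $2^{\Gamma(\mathbf C)}\le n^n$, which gives $\Gamma(\mathbf C)\le n\log_2 n$.

### 3.2 A Linear Lower Bound

For epistemic agents, computing distributed information amounts to generating a sublattice.

**Lemma 1.** In an epistemic scs of finite height, let $K_J$ be the sublattice generated by $\mathit{true}$, $\mathit{false}$ and the images of the $\mathfrak s_i$ with $i\in J$. Then $\mathbb D_J(x)$ is the least element of $K_J$ above $x$.

*Proof.* By finite height, $K_J$ is closed under all joins and meets. So the least element $k(x)$ of $K_J$ above $x$ exists, and $k$ is a space function. For $i\in J$ we have $k\sqsubseteq\mathfrak s_i$, because $x\sqsubseteq\mathfrak s_i(x)\in K_J$.

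Let $f$ be any space function below these $\mathfrak s_i$. The set $\{x:f(x)\sqsubseteq x\}$ is a sublattice containing the generators of $K_J$. Thus $f(x)\sqsubseteq f(k(x))\sqsubseteq k(x)$. ∎

**Example 1 (Relay systems).** Let $N$ be a positive integer or $\infty$. The inner elements of $\mathbf H_N$ are $a_i$ and $z_i$ for the integers $1\le i\le N$. They are distinct, except that $a_1=z_1$. The only strict relations among them are

$$z_{i-1},\,a_i\sqsubset z_i\quad(i\text{ even}),\qquad z_i\sqsubset z_{i-1},\,a_i\quad(i\ge3\text{ odd}).$$

No three inner elements form a chain, and their comparability graph is a tree. Two inner elements therefore have at most one common neighbour. It follows that $\mathbf H_N$ is a complete lattice of height at most three, with $2N+1$ elements when $N$ is finite. Give agent $i$ the closure operator $[a_i\mapsto a_i]$, whose image is $\{\mathit{true},a_i,\mathit{false}\}$.

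**Proposition 3.** In Example 1, $z_m\sqsupseteq\mathbb D_J(z_m)$ if and only if $\{1,\dots,m\}\subseteq J$.

*Proof.* By Lemma 1, the relation holds exactly when $z_m\in K_J$. For $i\geq 2$, the element $z_i$ is the join or the meet of $z_{i-1}$ and $a_i$. So agents $1,\dots,m$ suffice.

Suppose that $j\le m$ and $j\notin J$, and put

$$W_j=\{z_i:i<j\}\cup\{a_i:i\ne j\}. \tag{2}$$

The join or meet of two incomparable inner elements is $\mathit{true}$, $\mathit{false}$, or their common neighbour. An inner element outside $W_j$ has at most one neighbour in $W_j$. Indeed, $a_j$ has at most one neighbour altogether. The only neighbour of $z_j$ in $W_j$ is $z_{j-1}$, if $j>1$, and for $i>j$ the only neighbour of $z_i$ in $W_j$ is $a_i$.

Hence $W_j\cup\{\mathit{true},\mathit{false}\}$ is a sublattice. It contains $K_J$ and omits $z_m$. ∎

In particular, $\mathbf H_\infty$ is group compact, yet one fixed scs on it has derivations that need arbitrarily large subgroups. The finite relay systems are extremal among epistemic scs.

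**Theorem 1 (Epistemic agents).** Let $I$ be a group in an epistemic scs with $n\ge2$ constraints.

1. If $c\sqsupseteq\mathbb D_I(e)$, then $c\sqsupseteq\mathbb D_J(e)$ for some $J\subseteq I$ with $|J|\le\lfloor (n-1)/2\rfloor$.
2. $\mathbb D_I=\mathbb D_J$ for some $J\subseteq I$ with $|J|\le n-2$.

Both bounds are attained for every $n$, the first on a cs of height at most three.

The proof is in Section 5.2.

### 3.3 A Linear Upper Bound

In the epistemic case, each useful agent adds a new constraint to $K_J$. For general space functions there is no such sublattice, and an irredundant group can have more members than there are constraints (Theorem 5). Our main result says that the excess is only a constant factor.

**Theorem 2 (Linear group compactness).** Let $A$ and $B$ be finite lattices. Every irredundant family in $\mathcal S(A,B)$ has at most $5(|A|+|B|-2)$ members. In particular, every cs with $n$ elements satisfies
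$$\gamma(\mathbf C)\le\Gamma(\mathbf C)\le10(n-1).$$

We reduce the theorem to a statement about matrices of sets. A *line* of a matrix is a row or a column.

**Lemma 2 (Singletons in a matrix).** Consider a $p\times q$ matrix whose entries are subsets of a finite set $S$. Suppose that:

1. every singleton of $S$ is an entry;
2. if $E$ and $F$ are entries on one line, then that line has an entry $G$ with $E\mathbin\triangle F\subseteq G\subseteq E\cup F$.

Then $|S|\le5(p+q)$.

A line with $d$ different singletons has at least $2^d-1$ cells. This alone leaves a logarithmic factor in the bound. The proof, given in Section 5.3, uses the lines that cross these cells.

*Proof of Theorem 2.* Let $J$ be irredundant. For $x\in A$ and $y\in B$, define

$$M(x,y)=\{i\in J:\mathbb D_{J\setminus\{i\}}(x)\not\sqsubseteq y\}.$$

Since each $\mathbb D_{J\setminus\{i\}}$ preserves joins,

$$M(x\sqcup x',y)=M(x,y)\cup M(x',y),\qquad M(x,y\sqcap y')=M(x,y)\cup M(x,y'). \tag{3}$$

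Fix $i\in J$. Irredundance gives $\mathbb D_{J\setminus\{i\}}\not\sqsubseteq\mathfrak s_i$, so $i\in M(x,\mathfrak s_i(x))$ for some $x$. For $j\ne i$ we have $\mathbb D_{J\setminus\{j\}}\sqsubseteq\mathfrak s_i$. Therefore $M(x,\mathfrak s_i(x))=\{i\}$.

The row $x=\mathit{true}$ and the column $y=\mathit{false}$ contain only empty sets. Delete them. By (3), Lemma 2 applies to the remaining $(|A|-1)\times(|B|-1)$ matrix. ∎

### 3.4 Products and Distributive Lattices

If a large cs is assembled from small lattices, a single derivation needs far fewer agents.

**Theorem 3 (Small factors).** Let $\mathbf C$ be a finite cs of breadth $b$. If $\mathbf C$ is a sublattice of a product of lattices with at most $s$ elements each, then
$$\gamma(\mathbf C)\le10(s-1)b^2.$$
The order $sb^2$ is optimal: for positive integers $N,k$, the power $\mathbf H_N^k$ has breadth at most $3k$ and satisfies $\gamma(\mathbf H_N^k)\ge Nk^2$.

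For distributive lattices we obtain exact values, and the two compactness numbers behave very differently.

**Theorem 4 (One derivation).** A finite distributive cs of breadth $b$ has $\gamma(\mathbf C)=b^2$. The maximum of $\gamma$ over distributive cs with $n$ elements is therefore $\lfloor\log_2n\rfloor^2$.

**Theorem 5 (All derivations).** A semidistributive cs with $n\ge2$ elements has $\Gamma(\mathbf C)\le\lfloor4(n-1)/3\rfloor$. For every $n\geq 2$, some distributive cs attains this bound.

These theorems are proved in Sections 5.4 and 5.5.

### 3.5 Summary of Section 3

The table gives the worst-case size of the subgroup over systems with $n\ge 2$ constraints.

| Systems | One derivation | The whole distributed space |
|---|---|---|
| Distributive | $\lfloor\log_2n\rfloor^2$ | $\lfloor4(n-1)/3\rfloor$ |
| Epistemic | $\lfloor(n-1)/2\rfloor$ | $n-2$ |
| Arbitrary | between $\lfloor(n-1)/2\rfloor$ and $10(n-1)$ | between $\lfloor4(n-1)/3\rfloor$ and $10(n-1)$ |

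## 4. Application to Linear Equations

Consider systems of homogeneous linear equations in $k$ variables over $\mathbb F_2$. Identify each system with the space of linear forms that it forces to vanish. The resulting cs $\mathbf L_k$ is the lattice of subspaces of $V=\mathbb F_2^k$, ordered by inclusion. Its breadth is $k$, so join derivable information needs at most $k$ agents. General distributed information needs exponentially many.

**Theorem 6.** For $k\ge2$,
$$2^{k-1}+1\le\gamma(\mathbf L_k)\le\Gamma(\mathbf L_k)\le10(2^k-1).$$

*Proof.* **Upper bound.** Take the matrix $M$ of an irredundant group. Keep only the rows $\langle v\rangle$ and the columns $\ker\varphi$, for nonzero $v\in V$ and $\varphi\in V^*$. By (3), every entry of $M$ is a union of retained entries, so every singleton still occurs.

For $v\ne v'$, each of $\langle v\rangle,\langle v'\rangle,\langle v+v'\rangle$ is below the join of the other two. In any column, each of the three corresponding entries is therefore contained in the union of the other two. This gives condition 2 of Lemma 2 for columns, and the dual argument gives it for rows. Apply the lemma with $p=q=2^k-1$.

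**Lower bound.** Call $P\subseteq V\times V^*$ *transverse* if all its sections $\{\varphi:(v,\varphi)\in P\}$ and $\{v:(v,\varphi)\in P\}$ are subspaces (compare [7]). Each space function $f$ gives a transverse set

$$P_f=\{(v,\varphi):f(\langle v\rangle)\subseteq\ker\varphi\}.$$

Every transverse $P$ arises in this way. Indeed, $U^P=\{\varphi:U\times\{\varphi\}\subseteq P\}$ is a subspace, with $0^P=V^*$ and $(U+U')^P=U^P\cap U'^P$. Hence $f(U)=(U^P)^\perp$ is a space function with $P_f=P$.

Regard a pair $(v,\varphi)$ as the agent $[\langle v\rangle\mapsto\ker\varphi]$. It follows that $\ker\psi\sqsupseteq\mathbb D_J(\langle w\rangle)$ exactly when $(w,\psi)$ belongs to every transverse set containing $J$.

Let $t=2^{k-2}$. We choose $v_0,\dots,v_t$ so that these vectors and the sums $v'_j=v_{j-1}+v_j$ are $2t+1$ distinct nonzero vectors. Start with any $v_0\neq0$. At step $j\le t$, let $U$ consist of $0$ and the $2j-1$ vectors already used. Both $U$ and $U+v_{j-1}$ contain $0$ and $v_{j-1}$, so their union has at most $4j-2<2^k$ elements. Any $v_j$ outside the union will do. Choose $\varphi_j,\varphi'_j\in V^*$ in the same way.

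Put $a_1=z_1=(v_0,\varphi_0)$ and, for $1\le j\le t$,

$$a_{2j}=(v'_j,\varphi_{j-1}),\quad z_{2j}=(v_j,\varphi_{j-1}),\quad a_{2j+1}=(v_j,\varphi'_j),\quad z_{2j+1}=(v_j,\varphi_j).$$

In each triple $\{z_{i-1},a_i,z_i\}$, one coordinate is constant and the other runs through the nonzero vectors of a two-dimensional subspace. So a transverse set containing $a_1,\dots,a_{2t+1}$ contains $z_{2t+1}$.

Two distinct pairs in our list share a coordinate only if they lie in a common triple. For each $j\le 2t+1$, the set $W_j$ defined as in (2) meets every triple in one or three pairs. Therefore

$$W_j\cup(V\times\{0\})\cup(\{0\}\times V^*)$$

is transverse. It contains all agents except $a_j$ and omits $z_{2t+1}$. Thus all $2t+1=2^{k-1}+1$ agents are needed. ∎

## 5. Proofs of Section 3

### 5.1 Proof of Proposition 2

Suppose there is no infinite strictly descending chain. For compact $x$, the values $\mathbb D_J(x)$ with $J\subseteq I$ finite form a downward directed set, which must have a least element $h(x)$. One finite $J$ attains this minimum at any finitely many given arguments. Hence $h$ preserves finite joins of compact elements.

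Extend $h$ by $h(y)=\bigsqcup\{h(x):x\sqsubseteq y,\ x\text{ compact}\}$. A compact element below $\bigsqcup Y$ is below a finite join of compact elements, each below a member of $Y$. So the extension preserves all joins. It is below every $\mathfrak s_i$, and thus below $\mathbb D_I$. For compact $e$, some finite $J$ therefore has $\mathbb D_J(e)=h(e)\sqsubseteq\mathbb D_I(e)$.

Conversely, let $c_1\sqsupset c_2\sqsupset\cdots$ have meet $c$, and choose a compact $e\neq\mathit{true}$. Following the idea of [1, Th. 3], put $\mathfrak s_i=[\mathit{false}\mapsto c_i]$ for $i\in I=\{1,2,\dots\}$. Then $\mathbb D_I(e)\sqsubseteq c$. For $J\subseteq\{1,\dots,m\}$, however, $\mathbb D_J(e)\sqsupseteq\mathfrak s_m(e)=c_m\sqsupset c$. ∎

### 5.2 Proof of Theorem 1

**Part 1.** Let $z=\mathbb D_I(e)$. By Lemma 1, $z\in K_I$, and it suffices to find a small $J$ with $z\in K_J$. If $z$ is not inner, take $J=\emptyset$.

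Otherwise, choose a minimal set $X$ of elements from the agents' images that generates $z$ together with $\mathit{true}$ and $\mathit{false}$. Take a shortest computation of $z$ from these elements by binary joins and meets, in which intermediate results may be reused. Let it have $t$ steps.

Every step produces a new element, so $n\ge2+|X|+t$. By the minimality of $X$ and $t$, each of the $|X|+t-1$ inner elements of the computation other than $z$ is used as an operand. Hence $|X|+t-1\le2t$. It follows that $t\geq |X|-1$ and $n\ge2|X|+1$. Take one agent for each element of $X$.

For $n\ge 3$, Proposition 3 with $m=N=\lfloor(n-1)/2\rfloor$ shows that the bound is attained. If $n$ is even, add to $\mathbf H_N$ one inner element incomparable with the others. This does not change any $K_J$. For $n=2$ the bound is zero.

**Part 2.** Start with $J=\emptyset$, so that $|K_J|=2$. While $K_J\ne K_I$, add an agent whose image is not contained in $K_J$. After at most $n-2$ steps we have $K_J=K_I$, and so $\mathbb D_J=\mathbb D_I$.

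For sharpness, take the $n$-element chain with one agent $[x\mapsto x]$ for each inner $x$. Every subset of a chain is closed under binary joins and meets, so no agent can be removed. ∎

### 5.3 Proof of Lemma 2

Let $i\in T\subseteq S$. A line *isolates $i$ in $T$* if it has an entry $E$ with $E\cap T=\{i\}$. Let $\ell_T(i)$ be the number of such lines. Condition 1 gives $\ell_T(i)\ge2$. Moreover,

$$\ell_{T'}(i)\ge\ell_T(i)\qquad\text{whenever } i\in T'\subseteq T. \tag{4}$$

Choose $T\subseteq S$ to maximize

$$\Psi(T)=\sum_{i\in T}\sqrt{\ell_T(i)},$$

and write $w(i)=\sqrt{\ell_T(i)}$ for this choice.

**Claim.** For every line, the sum of $1/w(i)$ over the elements $i$ that it isolates in $T$ is less than $7$.

Fix a line, and list these elements as $i_1,\dots,i_d$ with $w(i_1)\le\dots\le w(i_d)$. If two entries of the line have disjoint intersections with $T$, condition 2 gives an entry whose intersection with $T$ is their union. By induction, every nonempty subset of $\{i_1,\dots,i_d\}$ equals $E\cap T$ for some entry $E$ of the line.

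Let $6\le k\le d$. Put $R=\{i_1,\dots,i_{k-3}\}$ and $T'=T\setminus R$, and let $j\in\{k-2,k-1,k\}$. The $2^{k-3}$ sets $\{i_j\}\cup R'$ with $R'\subseteq R$ come from different cells of our line. The line crossing it at each of these cells isolates $i_j$ in $T'$. Hence $\ell_{T'}(i_j)\ge2^{k-3}$.

By (4), the terms of $\Psi$ belonging to $T\setminus\{i_1,\dots,i_k\}$ do not decrease when we pass to $T'$. Since $\Psi(T')\le\Psi(T)$, we obtain

$$3\cdot2^{(k-3)/2}\le w(i_1)+\dots+w(i_k)\le k\,w(i_k).$$

Using $w(i_k)\ge\sqrt2$ for $k\le5$, we conclude that

$$\sum_{k=1}^d\frac1{w(i_k)}\le\frac5{\sqrt2}+\frac13\sum_{k\ge6}k\,2^{-(k-3)/2}=\frac5{\sqrt2}+\frac13\Big(4\sqrt2+\frac92\Big)<7.$$

This proves the claim.

Now sum the claim over all $p+q$ lines. Each $i\in T$ is counted $\ell_T(i)=w(i)^2$ times. Therefore

$$\sqrt2\,|S|\le\Psi(S)\le\Psi(T)=\sum_{i\in T}\frac{\ell_T(i)}{w(i)}\le7(p+q).$$

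Since $7/\sqrt2<5$, the lemma follows. ∎

### 5.4 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Replace each factor by the image of $\mathbf C$ in it. We obtain surjective lattice homomorphisms $h_\alpha:\mathbf C\to\mathbf C_\alpha$, with $|\mathbf C_\alpha|\le s$, such that $x\sqsubseteq y$ if and only if $h_\alpha(x)\sqsubseteq h_\alpha(y)$ for all $\alpha$.

Let $r_\alpha(y)$ be the least preimage of $y$ under $h_\alpha$. Then $r_\alpha$ is left adjoint to $h_\alpha$. In particular, it preserves joins, $h_\alpha r_\alpha=\mathrm{id}$ and $r_\alpha h_\alpha\sqsubseteq\mathrm{id}$.

Fix $c$ and $e$. We have $e=\bigsqcup_\alpha r_\alpha h_\alpha(e)$, and a set $X$ of at most $b$ indices already gives this join. Dually, there is a set $Y$ of at most $b$ indices such that $x\sqsubseteq c$ if and only if $h_\beta(x)\sqsubseteq h_\beta(c)$ for all $\beta\in Y$. So, for every space function $f$,

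$$f(e)\sqsubseteq c\iff(h_\beta fr_\alpha)(h_\alpha(e))\sqsubseteq h_\beta(c)\ \text{ for all }(\alpha,\beta)\in X\times Y. \tag{5}$$

For $t\in\mathcal S(\mathbf C_\alpha,\mathbf C_\beta)$, the properties of $r_\alpha$ and $r_\beta$ give

$$r_\beta th_\alpha\sqsubseteq f\iff th_\alpha\sqsubseteq h_\beta f\iff t\sqsubseteq h_\beta fr_\alpha.$$

Thus the map $f\mapsto h_\beta fr_\alpha$ from $\mathcal S(\mathbf C,\mathbf C)$ to $\mathcal S(\mathbf C_\alpha,\mathbf C_\beta)$ has a left adjoint, and so preserves all meets.

Apply Theorem 2 to the family $(h_\beta\mathfrak s_ir_\alpha)_{i\in I}$. It gives $J_{\alpha\beta}\subseteq I$ of size at most $10(s-1)$ with

$$h_\beta\mathbb D_{J_{\alpha\beta}}r_\alpha=h_\beta\mathbb D_Ir_\alpha.$$

Let $J$ be the union of these groups over $X\times Y$. Since $\mathbb D_I\sqsubseteq\mathbb D_J\sqsubseteq\mathbb D_{J_{\alpha\beta}}$, all these equalities hold with $J$ in place of $J_{\alpha\beta}$. By (5), $c\sqsupseteq\mathbb D_I(e)$ implies $c\sqsupseteq\mathbb D_J(e)$. This proves the upper bound.

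In $\mathbf H_N^k$, three terms per coordinate suffice for any join, so the breadth is at most $3k$. Space functions on $\mathbf H_N^k$ correspond to $k\times k$ matrices of space functions on $\mathbf H_N$, through

$$f(x)_\beta=\bigsqcup_\alpha f_{\beta\alpha}(x_\alpha).$$

The order is entrywise, and hence so are meets. Give agent $(i,\alpha,\beta)$ the matrix with $[a_i\mapsto a_i]$ in position $(\beta,\alpha)$ and $\lambda_\top$ elsewhere. Let $z=(z_N,\dots,z_N)$. Then $f(z)\sqsubseteq z$ if and only if $f_{\beta\alpha}(z_N)\sqsubseteq z_N$ in every position. By Proposition 3, $z\sqsupseteq\mathbb D_J(z)$ holds exactly when $J$ contains all $Nk^2$ agents. ∎

*Proof of Theorem 4.* A finite distributive lattice embeds in a product of two-element lattices. The join-preserving maps between two such factors form a two-element chain. So each $J_{\alpha\beta}$ above can be chosen with at most one member, and $\gamma(\mathbf C)\le b^2$.

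For the converse, take $p_i,q_j$ as in (1) and the $b^2$ agents $[p_i\mapsto q_j]$. Let $e$ be the join of the $p_i$ and $c$ the meet of the $q_j$. The whole group has $\mathbb D_I(e)\sqsubseteq c$.

Fix $(i,j)$. Define $f(x)=\mathit{true}$ if $x\sqsubseteq q_i$, and $f(x)=p_j$ otherwise. This is a space function, and by (1) it is below the space function of every agent except $(i,j)$. Since $f(e)=p_j\not\sqsubseteq c$, that agent is needed.

Finally, $b\le\lfloor\log_2n\rfloor$. Equality holds for the Boolean lattice with $\lfloor\log_2n\rfloor$ atoms, padded to size $n$ by a chain on top. ∎

### 5.5 Proof of Theorem 5

**Upper bound.** Let $J$ be irredundant, and let $M$ be its matrix from Section 3.3. For each $i\in J$, choose a cell $(x_i,y_i)$ with entry $\{i\}$ such that neither lowering $x_i$ nor raising $y_i$ preserves this entry.

These cells are the $|J|$ edges of a bipartite graph between rows and columns. Call a nonempty set of rows, or of columns, a *face* if its members have a common neighbour.

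**Claim.** Different faces of rows have different joins, and different faces of columns have different meets.

Let $R,R'$ be faces of rows with the same join, and let $y$ be a common neighbour of $R$. Take $x\in R$ and write $M(x,y)=\{i\}$. Different edges belong to different agents, so $x$ is the only $u\in R$ with $i\in M(u,y)$.

By Proposition 1 and (3), $i\in M(u\sqcap x',y)$ for some $u\in R$ and $x'\in R'$. This entry is contained in $M(u,y)$. Hence $u=x$ and $M(x\sqcap x',y)=\{i\}$. The choice of the cell gives $x\sqsubseteq x'$.

Exchanging the roles of $R$ and $R'$, we find $x''\in R$ with $x'\sqsubseteq x''$. Then $i\in M(x'',y)$, so $x''=x$ and $x=x'\in R'$. Thus $R\subseteq R'$, and by symmetry $R=R'$. The argument for columns is dual. This proves the claim.

No face of rows has join $\mathit{true}$, and no face of columns has meet $\mathit{false}$. So there are at most $2(n-1)$ faces.

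Let each face divide one unit of weight equally among the edges that join its members to its common neighbours. Consider an edge $(x,y)$, where $x$ has degree $d$ and $y$ has degree $d'$. Every set of neighbours of $y$ that contains $x$ is a face with at most $d$ common neighbours. From these faces the edge receives at least

$$\sum_{r=1}^{d'}\binom{d'-1}{r-1}\frac1{rd}=\frac{2^{d'}-1}{dd'}.$$

Similarly, it receives at least $(2^d-1)/(dd')$ from faces of columns. For every positive integer $m$ we have $2^m-1\ge\frac34m^2$. The edge therefore receives at least

$$\frac34\cdot\frac{d^2+d'^2}{dd'}\ge\frac32.$$

Hence $\frac32|J|\le2(n-1)$.

**Sharpness.** Write $n-1=3m+r$ with $0\le r\le2$. Stack $m$ four-element Boolean lattices and $r$ two-element lattices, identifying the top of each block with the bottom of the next. The result is distributive and has $n$ elements.

For every block, every atom $p$ of the block and every coatom $q$ of the block, take the agent $[p\mapsto q]$. There are $4m+r=\lfloor4(n-1)/3\rfloor$ agents.

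Fix one pair $(p,q)$, and let $\bar q$ be the complement of $q$ in its block. Define $f(x)=\bar q$ if $x\sqsupseteq p$, and $f(x)=\mathit{true}$ otherwise. Since $p$ is join-irreducible and the lattice is distributive, $f$ is a space function. We have $f(p)\not\sqsubseteq q$, while every other pair $(p',q')$ satisfies $f(p')\sqsubseteq q'$:

- If the pair belongs to a lower block, or to the same block with $p'\ne p$, then $f(p')=\mathit{true}$.
- If it belongs to the same block with $p'=p$, then $q'=\bar q$.
- If it belongs to a higher block, then $q'\sqsupseteq\bar q$.

So the group is irredundant. ∎

## 6. Conclusions and Related Work

On a cs with $n$ elements, group compactness holds without join derivability, and one subgroup of size $O(n)$ serves all derivations. This order cannot be improved, even for a single derivation by epistemic agents in a lattice of height three.

### 6.1 Related Work

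*Group compactness.* The closest work is [1], whose compactness theorem is also presented in [3]. These sources prove that a finite subgroup exists but do not estimate its size. We know of no earlier linear bound for arbitrary finite lattices.

*Join-endomorphisms.* Quintero et al. [4] count the space functions of several finite lattices and give algorithms for their meets. Pinzón et al. [5] use the fact that, in a finite distributive lattice, these meets are pointwise on join-irreducible elements. The upper bound in Theorem 4 can also be deduced from that fact.

*Tensor products.* In lattice-theoretic terms, Theorem 2 bounds the breadth of $\mathcal S(A,B)$. Up to order duality, this lattice is a tensor product of semilattices. The reduction to factors in Section 5.4 is in the spirit of the structure theory of Grätzer, Lakser and Quackenbush [8].

*Other sources.* Lemma 1 is a lattice version of the familiar description of distributed knowledge by the join of topologies [9]. The claim in Section 5.5 adapts the argument for canonical join representations [6]. The term "transverse" comes from additive combinatorics [7].

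### 6.2 Future Work

We have not determined the constants for arbitrary lattices. The best asymptotic constant lies between $1/2$ and $10$ for $\gamma$, and between $4/3$ and $10$ for $\Gamma$. We know of no lattice that violates the bound of Theorem 5, and we leave open whether semidistributivity can be dropped from it.

## References

[1] M. Guzmán, S. Knight, S. Quintero, S. Ramírez, C. Rueda, F. Valencia. Algebraic structures from concurrent constraint programming calculi for distributed information in multi-agent systems. arXiv:2010.10667, 2020.

[2] S. Knight, C. Palamidessi, P. Panangaden, F. Valencia. Spatial and epistemic modalities in constraint-based process calculi. CONCUR 2012.

[3] F. Valencia. Semantic structures for spatially-distributed multi-agent systems. arXiv:1908.08634, 2019.

[4] S. Quintero, S. Ramírez, C. Rueda, F. Valencia. Counting and computing join-endomorphisms in lattices. RAMiCS 2020.

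[5] C. Pinzón, S. Quintero, S. Ramírez, F. Valencia. Computing distributed knowledge as the greatest lower bound of knowledge. RAMiCS 2021.

[6] B. Jónsson, J. E. Kiefer. Finite sublattices of a free lattice. *Canadian Journal of Mathematics* 14, 1962. See also Chapter I of R. Freese, J. Ježek, J. B. Nation, *Free Lattices*, AMS, 1995.

[7] P.-Y. Bienvenu, D. González-Sánchez, Á. D. Martínez. A note on the bilinear Bogolyubov theorem: transverse and bilinear sets. *Proceedings of the AMS* 148, 2020.

[8] G. Grätzer, H. Lakser, R. Quackenbush. The structure of tensor products of semilattices with zero. *Transactions of the AMS* 267, 1981.

[9] J. van Benthem, D. Sarenac. The geometry of knowledge. In *Aspects of Universal Logic*, 2004.
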